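# Optimal stepsizes for reflected forward-backward splitting on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflected forward-backward framework of Zheng, Fu, Dong and Li selects its causal matrices by minimizing a spectral norm numerically. We determine this minimum, and the largest stepsizes for which a graph-based method of this form converges. The answers hold up to absolute constants for arbitrary individual Lipschitz and cocoercivity constants, and are asymptotically exact when no few operators dominate. With $n$ resolvents, optimal matrices enlarge the usual stepsizes by a factor of order $\log^2 n$ for cocoercive operators and $\log n$ for monotone Lipschitz operators. The second gain is impossible under the assumptions of the framework, and is attained by nesting the reflections. Beyond these thresholds the iteration diverges on a linear problem in $\mathbb R^4$.

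## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and $n\ge3$. We study splitting methods for the inclusion
$$0\in\sum_{i=1}^nA_i(x)+\sum_{j=1}^mB_j(x)+\sum_{j=1}^lC_j(x).\tag{1.1}$$
Here $A_i$ is maximally monotone, $B_j$ is $1/\beta_j$-cocoercive, and $C_j$ is monotone and $L_j$-Lipschitz continuous. We write $|\beta|=\sum_j\beta_j$ and $|L|=\sum_jL_j$. One of $m,l$ may be zero.

**Example 1.1 (Regularized games).** A zero-sum game with payoff $\sum_j\langle\Theta_ju,v\rangle$, several convex constraints and smooth regularizers leads to (1.1). The $A_i$ are normal cones, the $B_j$ are gradients, and $C_j(u,v)=(\Theta_j^\top v,-\Theta_ju)$. The constants $L_j=\|\Theta_j\|_2$ may be of very different sizes.

For $m=l=0$, methods with minimal lifting go back to Ryu [14] and Malitsky and Tam [13]. General families were built from graphs in [7, 16] and by semidefinite programming in [5].

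For $l=0$, graph-based methods appear in [3, 4]. Åkerman et al. [1] characterized the averaged methods in terms of causal pairs of matrices and gave heuristics for choosing them.

For $l\ne0$, reflection terms were used in [4, 10] and put in matrix form by Dao, Tam and Truong [8, 9]. Zheng, Fu, Dong and Li [17] treated (1.1) with individual constants and introduced *relatively causal* triples of matrices. Their convergence condition is $K\succeq MM^\top+W$. The stepsizes are $d_i=2/K_{ii}$, and $W$ is built from the constants and the causal matrices. Guided by experiments, they choose these matrices by minimizing $\|W\|_2$.

This raises a question which, to our knowledge, has not been studied. *How large can the stepsizes be when the causal matrices are chosen optimally, and does relative causality cost anything?* We call a method *graph-based* if $K$ is the Laplacian of a weighted graph. We measure its stepsizes by their harmonic mean $2n/\operatorname{tr}K$.

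We prove the following. In (a) and (b), $n\to\infty$ and no few operators dominate.

**(a)** The minimum of $n\|W\|_2$ over relatively causal matrices is asymptotic to
$$\max\Big\{\frac{\pi^2|\beta|}{2\log^2n},\ \frac{|L|}2\Big\}.$$

**(b)** Relative causality forces the two evaluations of the operators $C_j$ to be made first-in, first-out. If they may be nested, the minimum is asymptotic to
$$\frac{\pi^2|\beta|}{2\log^2n}+\frac{\pi|L|}{\log n}.$$
So is the infimum of $\operatorname{tr}K$ over all *convergent* graph-based methods of this form. The complete graph attains it asymptotically.

**(c)** For arbitrary constants in decreasing order, the infimum in (b) is, up to absolute factors,
$$\max_k\frac{\beta_1+\dots+\beta_k}{(1+\log\min\{k,n\})^2}+\max_k\frac{L_1+\dots+L_k}{1+\log\min\{k,n\}}.$$

The logarithms have a classical origin in triangular truncation [2] and the Rademacher–Menshov theorem [12]. We borrow Fejér's bounded sine polynomials and Tandori's doubly exponential blocks from that theory. The second term in (c) is a truncated form of the norm of the dual Macaev ideal [11].

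Section 2 fixes notation and Section 3 states the algorithm. Section 4 gives sufficient and necessary conditions for convergence, from which the lower bounds follow. Section 5 constructs matrices that attain them. One construction is deferred to the Appendix.

## 2 Preliminaries

Let $e=(1,\dots,1)^\top\in\mathbb R^n$ and $\Pi=I-ee^\top/n$. Matrices act on powers of $\mathcal H$ blockwise. A *graph Laplacian* is a symmetric matrix $K$ with $Ke=0$ and nonpositive off-diagonal entries. It satisfies
$$x^*Kx=\sum_{i<t}|K_{it}|\,|x_i-x_t|^2,\qquad \operatorname{tr}K=2\sum_{i<t}|K_{it}|.$$
We write $X\sim Y$ if $X/Y\to1$, and $X\asymp Y$ if $X/Y$ lies between two positive absolute constants.

Vectors in $\mathbb R^n$ are regarded as finitely supported sequences on $\mathbb Z$. We write $\delta_t$ for the unit vectors and $\hat f(\omega)=\sum_tf_te^{-\mathrm it\omega}$. Integrals in $\omega$ are over $[-\pi,\pi]$.

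**Definition 2.1.** A *weight* is a finitely supported real sequence with sum $1$. A pair $(g,h)$ or a triple $(r,p,q)$ of weights is *ordered* if each support lies strictly to the left of the next. We always write
$$v=h-g,\qquad a=p-r,\qquad b=q-p.$$

**Definition 2.2.** A *design* consists of $m$ ordered pairs $(g_j,h_j)$ and $l$ ordered triples $(r_j,p_j,q_j)$ supported in $\{1,\dots,n\}$. These are the columns of matrices $G^\top,H$ and $R^\top,P,Q$. The design is *relatively causal* if, after renumbering the triples, there are integers $\mu_1\le\dots\le\mu_l$ and $\nu_1\le\dots\le\nu_l$ with
$$\operatorname{supp}r_j\subseteq[1,\mu_j],\qquad\operatorname{supp}p_j\subseteq(\mu_j,\nu_j],\qquad\operatorname{supp}q_j\subseteq(\nu_j,n].$$

**Remark 2.1.** Up to the numbering of the operators, relatively causal designs are exactly those allowed by [17, Assumption 3.1(b)]. The staircase vectors used there are $E_i=\#\{j:\mu_j<i\}$ and $F_i=\#\{j:\nu_j<i\}$. The operator $C_j$ is evaluated after resolvent $\mu_j$ and again after resolvent $\nu_j$. Relative causality forbids one window $[\mu_j,\nu_j]$ from lying strictly inside another.

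For a finitely supported real sequence $f$ with sum zero, put
$$\mathcal E(f)=\frac1{2\pi}\int\frac{|\hat f(\omega)|^2}{|\sin(\omega/2)|}\,d\omega,\qquad\varrho(k)=\mathcal E(\delta_0-\delta_k).$$

**Lemma 2.1.** *The following hold.*

1. *$\frac4\pi\log(2k+1)\le\varrho(k)\le\frac4\pi(2+\log k)$ for $k\ge1$.*
2. *Every ordered pair supported in $[1,N]$ satisfies $\mathcal E(v)\ge2\pi/(7+\log N)$.*
3. *Every ordered triple satisfies $\frac1{2\pi}\int\cot(\omega/2)\operatorname{Im}\big(\hat a\,\overline{\hat b}\big)\,d\omega=1$.*

*Proof.* (1) The identity $\sin^2(k\omega/2)/\sin(\omega/2)=\sum_{t=1}^k\sin((t-\frac12)\omega)$ gives $\varrho(k)=\frac4\pi\sum_{t=1}^k(t-\frac12)^{-1}$. The $t$-th term is at least $\int_{t-1/2}^{t+1/2}dx/x$, and for $t\ge2$ it is at most $\int_{t-1}^tdx/x$.

(2) Let $V_t=\sum_{s\le t}v_s$ and $c=\max\operatorname{supp}g$. Then $V_c=-1$, and $V$ vanishes outside $[1,N-1]$. Put $f=\frac1N\sum_{t=N+1}^{2N}\delta_t-\delta_c$. Since $|\hat V|=|\hat v|/(2|\sin(\omega/2)|)$, Parseval's identity and the Cauchy–Schwarz inequality give
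$$1=\langle V,f\rangle\le\tfrac12\sqrt{\mathcal E(v)\mathcal E(f)}.$$
Because $f$ has sum zero, $\mathcal E(f)=-\frac12\sum_{s,t}f_sf_t\varrho(s-t)$. From any point of $[N+1,2N]$, the $k$-th smallest distance to a point of this set is at least $(k-1)/2$. Hence, by (1),
$$\mathcal E(f)\le\frac4\pi\Big(2+\log2N-\frac{\log N!}{2N}\Big)\le\frac2\pi(7+\log N).$$

(3) The sequence $t\mapsto\sum_s\operatorname{sgn}(t-s)a_s$ is finitely supported and has transform $-\mathrm i\cot(\omega/2)\hat a$. So the integral equals $\sum_{s,t}\operatorname{sgn}(t-s)b_ta_s$. Expanding $b=q-p$ and $a=p-r$ and using the order of the supports, we obtain $1-1-0+1=1$. ∎

## 3 Reflected forward-backward splitting with arbitrary windows

### 3.1 Algorithm

**Algorithm 3.1.** Pick a design, a number $\gamma>0$, a matrix $M\in\mathbb R^{n\times(n-1)}$ with $\ker M^\top=\mathbb Re$, and a symmetric matrix $K$ with positive diagonal and $Ke=0$. Let $d_i=2/K_{ii}$ and $z^0\in\mathcal H^{n-1}$. For $k=0,1,\dots$ compute, for $i=1,\dots,n$,
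$$\begin{aligned}x_i^k=J_{d_iA_i}\Big(d_i\Big[&(Mz^k)_i-\sum_{t<i}K_{it}x_t^k-\sum_jH_{ij}B_j(g_j^\top x^k)\\&-\sum_j(P-Q)_{ij}C_j(r_j^\top x^k)-\sum_jQ_{ij}C_j(p_j^\top x^k)\Big]\Big),\end{aligned}$$
and set $z^{k+1}=z^k-\gamma M^\top x^k$.

The scheme is explicit for every design. Each iteration evaluates every resolvent and every $B_j$ once, and every $C_j$ twice.

Let $Z$ be the lower triangular matrix with $Z+Z^\top=K$, so that $e^\top Ze=0$. Then $x^k$ is the unique solution of
$$Mz^k=Zx^k+u^k+\sum_jh_jB_j(g_j^\top x^k)+\sum_j\big[p_jC_j(p_j^\top x^k)+b_j\Delta_j^k\big],\tag{3.1}$$
where $u_i^k\in A_i(x_i^k)$ and $\Delta_j^k=C_j(p_j^\top x^k)-C_j(r_j^\top x^k)$.

An instance of the algorithm is *convergent* if all $x_i^k$ converge weakly to a common solution, for every $\mathcal H$, every solvable problem (1.1) with the given constants, and every $z^0$. For $\theta>0$, put
$$W_\theta=\frac12\sum_j\beta_jv_jv_j^\top+\sum_jL_j\big(\theta a_ja_j^\top+\theta^{-1}b_jb_j^\top\big),\qquad W=W_1.$$

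We study four quantities, which depend only on $n$, $\beta$ and $L$:

- $w$ is the infimum of $\|W\|_2$ over all designs;
- $w_{\rm rc}$ is the same infimum over relatively causal designs;
- $\tau$ is the infimum of $\operatorname{tr}K$ over convergent graph-based instances;
- $\tau_{\rm rc}$ is the infimum of $\operatorname{tr}K$ over graph-based instances with a relatively causal design and $K\succeq MM^\top+W$.

### 3.2 Relationship with existing methods

(i) With a relatively causal design and $K\succeq MM^\top+W$, Algorithm 3.1 is the framework of [17] with constant relaxation. The number $\sqrt{w_{\rm rc}}$ is the value of the convex program in [17, Section 5.1.2(iv)], minimized also over the staircase vectors and the numbering of the operators.

(ii) In [3, 4, 10] all weights are unit vectors. Then $W$ is itself a graph Laplacian with trace $|\beta|+4|L|$. So the condition $K\succeq MM^\top+W$ limits the harmonic mean stepsize to $2n/(|\beta|+4|L|)$.

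(iii) For equal constants, Theorem 5.1 below gives the following asymptotic suprema of the harmonic mean stepsize of graph-based instances.

| | $m=n-1,\ l=0,\ \beta_j\equiv1/\sigma$ | $m=0,\ l=n-2,\ L_j\equiv L_0$ |
|---|---|---|
| unit weights, as in (ii) | $2\sigma$ | $1/(2L_0)$ |
| all instances allowed in [17] | $4\sigma\log^2n/\pi^2$ | $4/L_0$ |
| all convergent instances | $4\sigma\log^2n/\pi^2$ | $2\log n/(\pi L_0)$ |

## 4 Convergence analysis

The first lemma follows the argument of [8, 17]. We include the proof because we need arbitrary windows and the parameter $\theta$.

**Lemma 4.1.** *If $\gamma\in(0,1)$ and $K\succeq MM^\top+W_\theta$ for some $\theta>0$, then the instance is convergent.*

*Proof.* Let $\bar x$ solve (1.1), with corresponding values $\bar u_i\in A_i(\bar x)$. At $(e\bar x,\bar u)$ the right side of (3.1) has sum zero, so it equals $M\bar z$ for some $\bar z$. Let $\mathcal Z$ be the set of all such $\bar z$.

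Subtract this relation from (3.1) and take the inner product with $y=x^k-e\bar x$. The terms with $u^k$ and with $p_jC_j$ are nonnegative by monotonicity. For $s=B_j(g_j^\top x^k)-B_j(\bar x)$, cocoercivity gives
$$\langle h_j^\top y,s\rangle\ge\langle v_j^\top y,s\rangle+\|s\|^2/\beta_j\ge-\tfrac14\beta_j\|v_j^\top y\|^2.$$
Also $\langle b_j^\top y,\Delta_j^k\rangle\ge-L_j\|a_j^\top y\|\,\|b_j^\top y\|$. By Young's inequality,
$$\langle z^k-\bar z,M^\top x^k\rangle\ge\tfrac12\langle y,(K-W_\theta)y\rangle\ge\tfrac12\|M^\top x^k\|^2,$$
and therefore
$$\|z^{k+1}-\bar z\|^2\le\|z^k-\bar z\|^2-\gamma(1-\gamma)\|M^\top x^k\|^2.$$
Thus $z^k$ is bounded, $x_i^k-x_1^k\to0$ and $\Delta_j^k\to0$. Since $x_1^k=J_{d_1A_1}(d_1(Mz^k)_1)$, all terms of (3.1) are bounded.

Let $\xi^k$ list the points $x_i^k$, $g_j^\top x^k$, $p_j^\top x^k$, and let $\zeta^k$ list the corresponding operator values in (3.1). Differences of components of $\xi^k$ tend to zero. Summing (3.1) shows that the sum of the components of $\zeta^k$ tends to zero.

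If $(z^k,\xi^k,\zeta^k)\rightharpoonup(z^*,\xi^*,\zeta^*)$ along a subsequence, then $\xi^*=(x^*,\dots,x^*)$ and $\langle\xi^k,\zeta^k\rangle\to0=\langle\xi^*,\zeta^*\rangle$. We can therefore pass to the limit in the monotonicity inequality for the product of all the operators. By maximality, $(\xi^*,\zeta^*)$ lies in its graph. Hence $x^*$ solves (1.1), $z^*\in\mathcal Z$, and $x^*=J_{d_1A_1}(d_1(Mz^*)_1)$.

By Opial's lemma [6, Lemma 2.47], $z^k$ converges weakly. The last formula then shows that $x^*$ is unique. ∎

Since $We=0$, we may take $MM^\top=\varepsilon\Pi$ and $K=(\|W_\theta\|_2+\varepsilon)\Pi$. This is the complete graph with equal stepsizes. Letting $\varepsilon\to0$ gives
$$\tau\le nw,\qquad\tau\le\tau_{\rm rc}\le nw_{\rm rc}.\tag{4.1}$$

For $l=0$, a matrix condition is shown in [1] to be necessary for averagedness. We need a condition that follows from convergence alone. As is usual for reflected methods (see, for example, [15]), we test with rotations.

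**Lemma 4.2.** *If the instance is convergent, then for all $I\subseteq\{1,\dots,m\}$, $I'\subseteq\{1,\dots,l\}$ and $x\in\mathbb C^n$,*
$$x^*Kx\ge\frac12\sum_{j\in I}\beta_j|v_j^\top x|^2+2\sum_{j\in I'}L_j\operatorname{Im}\big(a_j^\top x\;\overline{b_j^\top x}\big).\tag{4.2}$$
*If (4.2) fails, then for some $z^0$ the iterates grow geometrically on a linear problem in $\mathbb R^4$ with a unique solution.*

*Proof.* Suppose that (4.2) fails at $x$. By setting the other forward operators to zero, we may assume that $I$ and $I'$ contain all indices. We work in $\mathcal H=\mathbb C^2$, regarded as a real Hilbert space, and take $C_j=\mathrm iL_j\operatorname{Id}$. The last sum in (3.1) becomes $\mathrm iXx^k$, where
$$X=\sum_jL_j(p_jp_j^\top+b_ja_j^\top),\qquad Xe=X^\top e.$$

*Step 1: the first coordinate.* For $t>0$ and $(x,y)\in\mathbb C^n\times\mathbb C^m$, define
$$u=-(Z+\mathrm iX+\mathrm itMM^\top)x-Hy,$$
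$$\phi_i=\operatorname{Re}(\overline{x_i}\,u_i),\qquad\psi_j=\operatorname{Re}\big(\overline{g_j^\top x}\,y_j\big)-|y_j|^2/\beta_j.$$
Choose $y_j=-\frac12\beta_jv_j^\top x$. Then $\sum_i\phi_i+\sum_j\psi_j$ is half the amount by which (4.2) fails. Write it as $(n+m)\varepsilon$, where $\varepsilon>0$ does not depend on $t$. As $t\to\infty$, we have $\phi=O(t)$, while $\psi$ is constant.

*Step 2: the second coordinate.* We now distribute this surplus evenly. Apply the same definitions to
$$x'=\sqrt t\,e+\mathrm i\xi,\qquad y_j'=(\varepsilon-\psi_j)/\sqrt t,$$
with $\xi\in\mathbb R^n$ to be chosen, and denote the results by $u',\phi',\psi'$. With $Y_t=tMM^\top+X-\operatorname{diag}(Xe)$, we find
$$\psi_j'=\varepsilon-\psi_j+O(1/t),\qquad\phi_i'=\big(\sqrt t\,Y_t\xi-tZe-\sqrt t\,Hy'\big)_i-\xi_i(Z\xi)_i.$$
We have $e^\top Y_t=0$ and $Y_t/t\to MM^\top$. So for large $t$, $Y_t$ is invertible on $e^\perp$ with inverse of norm $O(1/t)$. The right side of
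$$\sqrt t\,Y_t\xi=\varepsilon e-\phi+tZe+\sqrt t\,Hy'$$
has sum zero and is $O(t)$. This equation therefore has a solution $\xi=O(t^{-1/2})$. All the numbers $\phi_i+\phi_i'$ and $\psi_j+\psi_j'$ then equal $\varepsilon+O(1/t)$. Fix $t$ so large that they are positive.

*Step 3: the operators.* Put $\mathbf x_i=(x_i,x_i')$, $\mathbf u_i=(u_i,u_i')$ and $\mathbf y_j=(y_j,y_j')$. Since $\phi_i+\phi_i'>0$, we can write $\mathbf u_i=\lambda_i\mathbf x_i+\mathbf s_i$ with $\operatorname{Re}\lambda_i>0$ and $\mathbf x_i^*\mathbf s_i=0$. The operator
$$A_i=\lambda_i\operatorname{Id}+(\mathbf s_i\mathbf x_i^*-\mathbf x_i\mathbf s_i^*)/\|\mathbf x_i\|^2$$
is strongly monotone and maps $\mathbf x_i$ to $\mathbf u_i$.

Since $\psi_j+\psi_j'>0$, we have $\|2\mathbf y_j/\beta_j-g_j^\top\mathbf x\|<\|g_j^\top\mathbf x\|$. Hence there is a complex-linear contraction $V_j$ such that the $1/\beta_j$-cocoercive operator $B_j=\frac12\beta_j(\operatorname{Id}+V_j)$ maps $g_j^\top\mathbf x$ to $\mathbf y_j$.

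Now (3.1) holds with $z^0=-\mathrm itM^\top\mathbf x$ and $x^0=\mathbf x\neq0$, so $z^1=(1-\mathrm i\gamma/t)z^0$. By complex linearity, $x^k=(1-\mathrm i\gamma/t)^k\mathbf x$. ∎

These lemmas lead to the lower bounds.

**Theorem 4.1.** *Let $K'$ be a graph Laplacian.*

*(i) Suppose that an instance is convergent and $K'\succeq K$. For index sets $I,I'$, put $N=\min\{n,|I|+2|I'|+1\}$ and $\lambda=7+\log N$. Then*
$$\operatorname{tr}K'\ge\frac{\pi^2}{2\lambda^2}\sum_{j\in I}\beta_j+\frac\pi\lambda\sum_{j\in I'}L_j.$$

*(ii) If a design is relatively causal and $K'\succeq W$, then $\operatorname{tr}K'\ge|L|/2$.*

*Proof.* (i) Cut $\{1,\dots,n\}$ after the last support point of each $g_j$ ($j\in I$), and of each $r_j$ and $p_j$ ($j\in I'$). This gives at most $N$ consecutive blocks. Let $\iota(i)$ be the number of the block containing $i$. Summing the selected weights over blocks gives ordered pairs and triples on $[1,N]$.

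Apply (4.2) to $x_i=e^{-\mathrm i\omega\iota(i)}$, and replace $K$ by $K'$. The numbers $v_j^\top x$, $a_j^\top x$ and $b_j^\top x$ are the transforms of the block sums. Integrate against the nonnegative function
$$\frac1{2\pi}\Big(\frac1{|\sin(\omega/2)|}+\cot\frac\omega2\Big).$$
The last sum in (4.2) is odd in $\omega$, and the other terms are even. By Lemma 2.1,
$$\frac{2\lambda}\pi\operatorname{tr}K'\ge\sum_{i<t}|K'_{it}|\,\varrho(\iota(t)-\iota(i))\ge\frac\pi\lambda\sum_{j\in I}\beta_j+2\sum_{j\in I'}L_j.$$

(ii) Let $c_0=0$ and, until the value $n$ is reached,
$$c_{t+1}=\max\big(\{c_t+1\}\cup\{\nu_j:\mu_j\le c_t\}\big).$$
Let $\chi_t$ be the indicator of $(c_{t-1},c_t]$. Given $j$, choose $t$ with $c_{t-1}<\mu_j\le c_t$. Either $c_t=c_{t-1}+1$, or $c_t=\nu_{j'}$ for some $j'$ with $\mu_{j'}<\mu_j$. In both cases $c_t\le\nu_j$, the second by relative causality. By construction, $\nu_j\le c_{t+1}$.

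Thus $p_j$ is supported in blocks $t$ and $t+1$, while $q_j$ vanishes on block $t$ and $r_j$ vanishes on block $t+1$. It follows that $a_j^\top\chi_{t+1}-b_j^\top\chi_t=1$, so $(a_j^\top\chi_{t+1})^2+(b_j^\top\chi_t)^2\ge\frac12$. Consequently,
$$\frac{|L|}2\le\sum_t\chi_t^\top W\chi_t\le\sum_t\chi_t^\top K'\chi_t\le\operatorname{tr}K'.$$
The last step uses the signs of the off-diagonal entries. ∎

## 5 Selection of the matrices

We now construct designs that match Theorem 4.1.

### 5.1 Building blocks

For an integer $k\ge1$, define the dilation $(D_kf)_t=f_{\lceil t/k\rceil}/k$. It preserves weights and their order, $\sqrt kD_k$ is an isometry of $\ell^2(\mathbb Z)$, and
$$|\widehat{D_kf}(\omega)|=|\hat f(k\omega)|\,\frac{|\sin(k\omega/2)|}{k|\sin(\omega/2)|}.\tag{5.1}$$
For translates, Parseval's identity gives
$$\sum_{s\in\mathbb Z}\langle f(\cdot-s),x\rangle^2=\frac1{2\pi}\int|\hat f|^2|\hat x|^2\,d\omega.\tag{5.2}$$

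**Lemma 5.1.** *For every integer $T\ge1$ there is a nonnegative ordered pair, with $g$ supported in $[1-T,0]$ and $h$ in $[1,T]$, such that $|\hat v|\le\pi/\eta_T$. Here $\eta_T=\sum_{t=1}^T1/t>\log T$.*

*Proof.* For $1\le t\le T$, let
$$h_t=g_{1-t}=\frac1\eta\Big(\frac1{t-1/2}-\frac1T\Big).$$
The normalizing constant satisfies $\eta\ge\eta_T$. We have
$$|\hat v(\omega)|=\frac4\eta\,\Big|\sum_{t=1}^T\Big(1-\frac{2t-1}{2T}\Big)\frac{\sin((2t-1)\omega/2)}{2t-1}\Big|.$$
The sum is a Fejér mean of $\frac\pi4\operatorname{sgn}\sin$, evaluated at $\omega/2$. Its modulus is therefore at most $\pi/4$. ∎

**Lemma 5.2.** *Let $\varepsilon\in(0,1)$.*

*(i) For every nonnegative weight $f$ supported in $[1,T]$, there is a weight $f^+$ supported in $(T,c_\varepsilon T]$ with $|\widehat{f^+}-\hat f|\le1+\varepsilon$. The constant $c_\varepsilon$ depends only on $\varepsilon$.*

*(ii) There is an ordered triple with $|\hat a|\le\frac12+\varepsilon$ and $|\hat b|\le\frac12+\varepsilon$.*

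*Proof.* (i) Let $\kappa=\varepsilon^2/(24T)$. The sequence $\kappa(1-\kappa)^{t-T-1}$, $t>T$, has transform $e^{-\mathrm i(T+1)\omega}\varphi$, where $\varphi=\kappa/(1-(1-\kappa)e^{-\mathrm i\omega})$. From
$$|1-(1-\kappa)e^{-\mathrm i\omega}|^2=\kappa^2+4(1-\kappa)\sin^2(\omega/2)$$
we get $|1-\varphi|\le1$ and $|\varphi|\le3\kappa/|\omega|$. Also $|\hat f|\le1$ and $|\hat f-e^{-\mathrm i(T+1)\omega}|\le2T|\omega|$. So the two transforms differ by at most
$$1+\min\{2T|\omega|,\,3\kappa/|\omega|\}\le1+\varepsilon/2.$$
Keep the first $\lceil\kappa^{-1}\log(4/\varepsilon)\rceil$ terms and renormalize. This changes the sequence by at most $\varepsilon/2$ in $\ell^1$.

(ii) Take $(g,h)$ from Lemma 5.1 with $\pi/\eta_T\le\varepsilon$, and let $(g',h')$ be its translate by $2T$. By (i) and its mirror image, there are weights $h^+$ on $(2T,\infty)$ and $g^-$ on $(-\infty,0]$ whose transforms are within $1+\varepsilon$ of those of $h$ and $g'$, respectively. Put
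$$r=\tfrac12(g^-+g),\qquad p=\tfrac12(h+g'),\qquad q=\tfrac12(h'+h^+).$$
Then $2a=(h-g)+(g'-g^-)$ and $2b=(h'-g')+(h^+-h)$, which gives both bounds. ∎

The next lemma uses one triple at many scales, and this is where nested windows arise. It is proved in the Appendix.

**Lemma 5.3.** *For every $\varepsilon>0$ there are an ordered triple, a number $\kappa>0$ and an integer $k_0\ge1$ such that, with $k_s=\lceil k_0e^{s\kappa}\rceil$,*
$$\kappa\sum_{s\ge0}\Big(|\widehat{D_{k_s}a}(\omega)|^2+|\widehat{D_{k_s}b}(\omega)|^2\Big)\le\pi+\varepsilon\qquad\text{for all }\omega.$$

### 5.2 Sharp constants

Let $\rho$ be the largest of the ratios $\beta_j/|\beta|$ and $L_j/|L|$.

**Lemma 5.4.** *Take one ordered pair and $S$ ordered triples, each supported within $T'$ consecutive integers. Suppose that, for all $\omega$,*
$$\frac{|\beta|}2|\hat v|^2+\frac{|L|}S\sum_{s=1}^S\big(\theta|\hat a^s|^2+\theta^{-1}|\hat b^s|^2\big)\le\Gamma.$$
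*For every integer $N\ge1$ with $N+T'\le n$, there is a design with*
$$\|W_\theta\|_2\le\frac{(1+\rho NS)\,\Gamma}{N\lfloor n/(N+T')\rfloor}.$$
*If $S=1$, this design is relatively causal.*

*Proof.* Place $N$ consecutive translates of the pair, and of each triple, in $[1,N+T']$. Assign the operators one at a time, each to a pair or triple whose load is currently smallest. The load is the sum of the constants assigned so far.

A final load exceeds the average by at most the largest constant. So it is at most $(1+\rho N)|\beta|/N$ for a pair and $(1+\rho NS)|L|/(NS)$ for a triple. By (5.2), $\|W_\theta\|_2\le(1+\rho NS)\Gamma/N$. Dilating all weights by $k=\lfloor n/(N+T')\rfloor$ divides this norm by $k$. If $S=1$, the windows are translates of one another, so they can be ordered as in Definition 2.2. ∎

Our first main result applies, for example, when each nonempty family consists of at least a fixed multiple of $n$ operators with comparable constants.

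**Theorem 5.1.** *Let $n\to\infty$, with $\beta$ and $L$ depending on $n$ in such a way that $\rho\le n^{-1+o(1)}$. Then:*

*(i)* $\displaystyle\ \tau\sim nw\sim\frac{\pi^2|\beta|}{2\log^2n}+\frac{\pi|L|}{\log n}$.

*(ii)* $\displaystyle\ \tau_{\rm rc}\sim nw_{\rm rc}\sim\max\Big\{\frac{\pi^2|\beta|}{2\log^2n},\frac{|L|}2\Big\}$.

*(iii) There are convergent instances on the complete graph with a relatively causal design and*
$$\operatorname{tr}K\le(1+o(1))\Big(\frac{\pi^2|\beta|}{2\log^2n}+\frac{2\pi|L|}{\log n}\Big).$$

*Proof.* The lower bounds follow from Theorem 4.1, with all indices, and (4.1).

For the upper bounds, fix $\varepsilon\in(0,\frac14)$ and let $T=\lceil n^{1-2\varepsilon}\rceil$ and $N=\lceil n^{1-\varepsilon}\rceil$. In each case we apply Lemma 5.4 with $T'=O(T)$ and $S=O(\log n)$, where the implied constants depend on $\varepsilon$. Then $\rho NS\to0$, $T'/N\to0$ and $N/n\to0$. Hence $n\|W_\theta\|_2\le(1+o(1))\Gamma$. It remains to exhibit $\Gamma$ and let $\varepsilon\to0$.

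(i) Take the pair of Lemma 5.1 and the dilated triples of Lemma 5.3 with $0\le s<S=\lceil\kappa^{-1}\log T\rceil$. For $\theta=1$ we may take
$$\Gamma=\frac{\pi^2|\beta|}{2\log^2T}+\frac{(\pi+\varepsilon)|L|}{\log T}.$$

(ii) Take $S=\theta=1$ and the triple of Lemma 5.2(ii). Since $\hat a(0)=\hat b(0)=0$, there is $\omega_0\in(0,\pi)$ with $|\hat a|^2+|\hat b|^2\le\varepsilon/2$ for $|\omega|\le\omega_0$. Dilate the pair of Lemma 5.1 by a fixed $k$ with $(k\sin(\omega_0/2))^{-2}\le\varepsilon$. By (5.1), the dilated pair has $|\hat v|^2\le\pi^2/\log^2T$ everywhere, and $|\hat v|^2\le\varepsilon\pi^2/\log^2T$ for $\omega_0\le|\omega|\le\pi$. So we may take
$$\Gamma=\big((1+2\varepsilon)^2+\varepsilon\big)\max\Big\{\frac{\pi^2|\beta|}{2\log^2T},\frac{|L|}2\Big\}.$$

(iii) Take the pair $(g,h)$ of Lemma 5.1 and the single triple $(g,h,h^+)$, with $h^+$ from Lemma 5.2(i). Then $|\hat a|\le\pi/\log T$ and $|\hat b|\le1+\varepsilon$. For $\theta=(1+\varepsilon)(\log T)/\pi$ we may take
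$$\Gamma=\frac{\pi^2|\beta|}{2\log^2T}+\frac{2\pi(1+\varepsilon)|L|}{\log T}.$$
Lemma 4.1 gives convergence for the choice of $K$ and $M$ made before (4.1). ∎

Thus the loss of the factor $\log n$ in (ii) comes from two requirements of [17] acting together: relative causality and the choice $\theta=1$. Dropping either one restores the optimal order.

### 5.3 Arbitrary individual constants

For a positive vector $c$ with decreasing rearrangement $c^\downarrow$ and for $\alpha\in\{1,2\}$, put
$$[c]_\alpha=\max_k\frac{c_1^\downarrow+\dots+c_k^\downarrow}{(1+\log\min\{k,n\})^\alpha}.$$
For an empty vector the value is zero.

**Theorem 5.2.** *For all $n\ge3$ and all $\beta$ and $L$,*
$$\tau\asymp nw\asymp[\beta]_2+[L]_1,\qquad\tau_{\rm rc}\asymp nw_{\rm rc}\asymp[\beta]_2+|L|.$$

*Proof.* Apply Theorem 4.1(i) to the $k$ largest $\beta_j$, or to the $k$ largest $L_j$. In both cases $\lambda\le9(1+\log\min\{k,n\})$. Together with Theorem 4.1(ii) and (4.1), this gives the lower bounds. For the upper bounds it suffices to treat the two sums in $W$ separately.

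*A packing rule.* Let $c_1\ge c_2\ge\cdots$ and $\Lambda=[c]_\alpha$. Consider levels $s=0,\dots,\bar s$, where level $s$ has $\ell_s$ slots, each with quota $\Lambda\lambda_s/\ell_s$. Fill the slots in order, moving on as soon as the load reaches the quota. If $\sum_s\lambda_s\ge(1+\log n)^\alpha$, then all items are placed.

Every item is at most $\Lambda$. If item $k$ is placed at level $s\ge1$, then $x=1+\log k$ satisfies
$$x^\alpha\ge\lambda_0+\dots+\lambda_{s-1},\qquad c_k\le\frac{\Lambda x^\alpha}k=\Lambda x^\alpha e^{1-x}.\tag{5.3}$$
The last expression decreases for $x\ge\alpha$. In both constructions below, no item exceeds the quota of its slot. Each load is therefore at most twice the quota.

*The Lipschitz terms.* Let $3^{\bar s+1}\le n<3^{\bar s+2}$, and let $n'$ be the largest multiple of $3^{\bar s+1}$ not exceeding $n$. Then $n'>n/2$. At level $s$, divide $[1,n']$ into $\ell_s=3^s$ equal intervals. Each interval is a slot, and its triple consists of the uniform weights on its three thirds.

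Take $\alpha=1$ and $\lambda_s=4$, so that $\sum_s\lambda_s\ge1+\log n$. By (5.3), an item at level $s\ge1$ is at most $4se^{1-4s}\Lambda\le4\cdot3^{-s}\Lambda$.

The vectors $a,b$ of a slot have sum zero and are constant on its thirds. So different slots give orthogonal subspaces. At level $s$ we have $\|aa^\top+bb^\top\|_2=3^{s+2}/n'$. Hence the Lipschitz part of $W$ has norm at most $72[L]_1/n'$.

Using only the slot of level $0$ gives instead a relatively causal design, for which this norm is $9|L|/n'$.

*The cocoercive terms.* Let $n_{-1}=1$ and $n_s=2^{2^s}$ for $s\ge0$. Choose $\bar s$ with $n_{\bar s}\le n<n_{\bar s+1}$, and let $n'>n/2$ be the largest multiple of $n_{\bar s}$ not exceeding $n$.

At level $s$, divide $[1,n']$ into $n_{s-1}$ equal intervals, and each interval into $N_s=n_s/n_{s-1}$ equal blocks. The pair of Lemma 5.1 with $T=\lceil N_s/4\rceil$ has at least $N_s/2$ translates in $[1,N_s]$. Since $\eta_{2^u}\ge1+u/2$, it has $\eta_T\ge2^{s-2}$. Dilate $N_s/2$ of these translates by $n'/n_s$, and place a copy of them in each interval. This gives $\ell_s=n_s/2$ slots.

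Take $\alpha=2$ and $\lambda_s=4^{s+2}$, so that $\lambda_{\bar s}\ge(1+\log n)^2$. At level $s\ge1$, (5.3) gives $x\ge2^{s+1}$. An item there is thus at most $4^{s+1}e^{1-2^{s+1}}\Lambda\le4^{s+1}\Lambda/n_s$, which is below the quota.

As before, vectors $v$ belonging to different intervals or levels are orthogonal. By (5.2), the contribution of one interval has norm at most
$$\frac12\cdot\frac{2\Lambda\lambda_s}{\ell_s}\cdot\frac{\pi^2}{4^{s-2}}\cdot\frac{n_s}{n'}=\frac{512\pi^2[\beta]_2}{n'}.$$
This bounds the cocoercive part of $W$, and (4.1) completes the proof. ∎

For instance, let $m=0$, $l=n$ and $L_j=1/j$ in Example 1.1. Then $[L]_1=1$, so up to an absolute factor all $n$ operators together permit the same stepsizes as $C_1$ alone. In contrast, $\tau_{\rm rc}\asymp\log n$.

**Remark 5.1.**

1. The restriction to graph-based instances matters for $\operatorname{tr}K$. If all operators share uniform weights on the thirds of $[1,n]$, then $K=W+\varepsilon\Pi$ has trace $O((|\beta|+|L|)/n)$ for small $\varepsilon$. In that case $MM^\top=\varepsilon\Pi$ is negligible compared with $\|K\|_2$. For every convergent instance, Theorem 4.1(i) with $K'=\|K\|_2\Pi$ bounds $n\|K\|_2$ from below. Hence the formulas for $\tau$ also hold for the infimum of $n\|K\|_2$ over *all* convergent instances.
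2. For relatively causal designs that are only required to converge, Theorem 5.1 places the coefficient of $|L|/\log n$ between $\pi$ and $2\pi$. We have not determined it.
3. The results concern admissible stepsizes, and we make no claim about iteration counts. Our weights have wide supports, so they need more communication than unit weights.

## Appendix: A realisation of the optimal triple

We prove Lemma 5.3. For $F\in L^1(\mathbb R)$, write
$$\widetilde F(\xi)=\int F(x)e^{-\mathrm i\xi x}\,dx,\qquad\mathcal I(F)=\int_{\mathbb R}|\widetilde F(\xi)|^2\,\frac{d\xi}{|\xi|}.$$

### A.1 A continuous triple

On the closed upper half-plane, with arguments in $[0,\pi]$ and $c>0$, let
$$F(z)=\mathrm ic\,z^{-3/4}(z-1)^{-3/4}.$$
This is the derivative of the Schwarz–Christoffel map onto a right isosceles triangle. Its argument is $\pi$ on $(-\infty,0)$, $-\pi/4$ on $(0,1)$, and $\pi/2$ on $(1,\infty)$. So on the real line
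$$F=(\mathsf p-\mathsf r)+\mathrm i(\mathsf q-\mathsf p),$$
where $\mathsf r,\mathsf p,\mathsf q$ are nonnegative integrable functions supported on these three intervals.

Since $F(z)=O(|z|^{-3/2})$ at infinity, Cauchy's theorem gives $\widetilde F(\xi)=0$ for $\xi\le0$. At $\xi=0$ this says that $\mathsf r,\mathsf p,\mathsf q$ have the same integral. Choose $c$ so that this integral is $1$.

The truncated sine integrals are uniformly bounded. By dominated convergence,
$$\mathcal I(F)=\lim_{t\downarrow0}\int_{t<|\xi|<1/t}|\widetilde F(\xi)|^2\,\frac{d\xi}\xi=\mathrm i\pi\iint F(x)\overline{F(y)}\operatorname{sgn}(y-x)\,dx\,dy=2\pi.$$
The double integral equals $-2\mathrm i$ by the computation in Lemma 2.1(3).

### A.2 Discretization

Put $\|f\|_*=\|f\|_{L^{5/4}}+\int(1+|x|^{1/4})|f|\,dx$. If $\int f=0$, then $\mathcal I(f)\le C\|f\|_*^2$ with an absolute constant $C$. For $|\xi|\le1$, this follows from $|\widetilde f(\xi)|\le2|\xi|^{1/4}\|f\|_*$. For $|\xi|>1$, it follows from Hölder's inequality and the Hausdorff–Young bound on $\|\widetilde f\|_{L^5}$.

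The functions $\mathsf r,\mathsf p,\mathsf q$ have finite $\|\cdot\|_*$. Approximate them in this norm by compactly supported step functions of integral $1$ on a common grid $N^{-1}\mathbb Z$, keeping the three supporting intervals. Now $\sqrt{\mathcal I}$ is a seminorm, and it is invariant under $f\mapsto N^{-1}f(\cdot/N)$.

We thus obtain an ordered triple whose step functions $\mathsf a(x)=a_{\lceil x\rceil}$ and $\mathsf b(x)=b_{\lceil x\rceil}$ satisfy
$$\int_0^\infty\Phi(\xi)\,\frac{d\xi}\xi=\tfrac12\mathcal I(\mathsf a+\mathrm i\mathsf b)<\pi+\varepsilon,\qquad\text{where }\Phi=|\widetilde{\mathsf a}|^2+|\widetilde{\mathsf b}|^2.$$
The function $\Phi$ is continuous and even, and $\Phi(\xi)=O(\min\{\xi^2,\xi^{-2}\})$.

### A.3 Summation over scales

By (5.1), for $0<\omega\le\pi$,
$$|\widehat{D_ka}(\omega)|^2+|\widehat{D_kb}(\omega)|^2=\Big(\frac{\omega/2}{\sin(\omega/2)}\Big)^2\Phi(k\omega).$$
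By dominated convergence, we can fix $\kappa>0$ such that
$$\pi':=\int_{\mathbb R}\sup_{|t'-t|\le\kappa}\Phi(e^{t'})\,dt<\pi+\varepsilon.$$
If $k_0\ge1/\kappa$, then $\log(k_s/k_0)\in[s\kappa,(s+1)\kappa]$. Hence $\kappa\sum_s\Phi(k_s\omega)\le\pi'$ for every $\omega>0$.

This proves the required bound on an interval $(0,\omega_0]$ that does not depend on $k_0$. On $[\omega_0,\pi]$, the decay of $\Phi$ makes the sum $O(k_0^{-2})$, so the bound holds there once $k_0$ is large. The sum is even in $\omega$ and vanishes at $\omega=0$, which completes the proof. ∎
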